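# The minimax price of recursion for online parameter estimation in mixing state-space Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost when the static parameter of a state-space model must be learned recursively. We consider well-specified, strongly mixing models with bounded observations, whose densities are $\alpha$-Hölder in a $d$-dimensional parameter and Hölder in the observation. An algorithm may do any computation, but it reads each observation once and carries $B$ bits between time steps. For $B$ at least polylogarithmic in $t$, the minimax error after $t$ observations, measured by the square root of the Kullback–Leibler rate, is
$$\max\Big\{t^{-1/2},\ \min\big\{B^{-1/2},\,(Bt)^{-\alpha/(2\alpha+d)}\big\}\Big\}$$
up to logarithmic factors. With polylogarithmic memory, this parametric problem therefore has a nonparametric rate. Approximating the posterior in total variation takes $t^{\min\{1,d/(2\alpha)\}}$ bits in the worst case, again up to logarithms. For Lipschitz models with two or more parameters, which fall within the setting of the nested particle filter, this is the size of the whole observation record. We also find the exact exponents under quantitative identifiability, and we exhibit a fixed model on which the loss occurs at infinitely many times. The lower bounds rest on a nearly sharp memory–sample trade-off for bounded orthogonal alternatives.

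## 1 Introduction

### 1.1 Problem statement

A hidden Markov chain $\{X_s\}$ is observed through a sequence $\{Y_s\}$, and the law of both depends on an unknown vector $\theta\in\mathbb R^d$. A recursive method uses $Y_s$ to update a stored summary and then discards it. A non-recursive method may return to old observations. We ask how large the summary must be for the first kind of method to match the second, and what is lost when it is smaller.

### 1.2 Particle filters and static parameters

Recursive particle methods handle $\theta$ by giving it artificial dynamics (Kitagawa, 1998; Liu and West, 2001; Chen et al., 2024), by running one filter at each node of a fixed grid (Papavasiliou, 2006), or by building approximate sufficient statistics (Erol et al., 2013). The SMC² algorithm (Chopin et al., 2013) revisits the data instead, so its cost per step grows with time. Kantas et al. (2015) and Jacob (2015) review the difficulty of getting the accuracy of such methods from an online one.

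The nested particle filter of Crisan and Míguez (2018) is a recursive counterpart of SMC². With $N$ parameter particles and $M$ state particles for each, its error is at most $c_t(N^{-1/2}+M^{-1/2})$. Its authors identify Lipschitz continuity of the filter in $\theta$ as the property that makes recursion feasible, and they assume no identifiability. They regard the slower convergence relative to SMC² as the price of recursion. The constant $c_t$ depends on time. Crisan and Míguez (2017) obtain time-uniform bounds under an additional stability assumption on the parameter posteriors.

These results concern particular algorithms. They leave open whether continuity suffices over long horizons, and whether any loss is inherent in being recursive.

### 1.3 Estimation with bounded memory

Berg et al. (2024) survey inference under memory constraints. In regular parametric families the relevant memory sizes are logarithmic in $t$; see Hayashi and Tan (2018) for compression of a batch and Wu et al. (2026) for streaming estimation of a Gaussian mean.

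The work closest to our lower bounds concerns identifying one of $m$ perturbations, of size $\delta$, of a known distribution. Bounds of the form $Bt\gtrsim m/\delta^2$ were obtained by Shamir (2014), Braverman et al. (2016) and Dagan and Shamir (2018). They require either independent perturbations, or conditions on higher-order correlations together with $\delta$ polynomially small in $m$.

The methods of Raz (2016) and Garg et al. (2018) apply to parities, which have little independence. For noisy parities with $m=2^n$, Garg et al. (2021) proved that one needs $\Omega(n^2/\delta)$ bits or $2^{\Omega(n)}$ samples, and conjectured that $1/\delta$ can be replaced by $1/\delta^2$. Exact exponents in our problem require both the threshold $\delta^{-2}$ and the full sample size $m/(B\delta^2)$.

### 1.4 Contributions

For well-specified, strongly mixing models in a Hölder class, we find the minimax error of recursive estimation as a function of memory and time, and the memory needed to approximate the posterior. Both results are sharp up to logarithmic factors. They depend on the class through one number,
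$$d_*=d\,(1/\alpha-1/\beta),$$
where $\alpha$ is the exponent of continuity and $\beta\ge\max\{1,\alpha\}$ is an exponent of identifiability. We write $\beta=\infty$ when no identifiability is assumed. Recursion costs only logarithmic factors exactly when $d_*=0$, so continuity alone does not suffice.

The main technical result is Theorem 1. It gives the trade-off $Bt\gtrsim m/\delta^2$ for every bounded orthogonal family and every $B\lesssim\delta^{-2}$, up to powers of $\log(mt)$. To our knowledge it is new even for noisy parities.

The lower bounds are worst-case statements and do not say that a given applied model is hard. The upper bounds count memory and not computing time.

### 1.5 Organisation of the paper

Section 2 defines the models and algorithms. Section 3 describes the procedures that attain the upper bounds. Section 4 summarises the results, and Section 5 proves the main ones. Section 6 gives two examples and Section 7 concludes. Two lemmas are proved in the appendices.

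## 2 Background

### 2.1 Notation and preliminaries

- The parameter space is $D=[0,1]^d$ and observations lie in $\mathsf Y=[0,1]^{d_y}$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm.
- For $\alpha>0$, the $C^\alpha$ norm bounds the derivatives of order at most $\lceil\alpha\rceil-1$, and the Hölder constant of order $\alpha-\lceil\alpha\rceil+1$ of the highest ones. Thus $\alpha=1$ means Lipschitz.
- For probability measures, $\|\mu-\mu'\|_{TV}=\sup_F|\mu(F)-\mu'(F)|$.
- Unless stated otherwise, $c,C>0$ depend only on the class constants $d,d_y,\alpha,\beta,A$ introduced below, and $t$ is large in terms of them. The symbol $\tilde O$ hides a factor $C(\log t)^C$.

**Remark 1.** If $p,p'$ are probability densities on $\mathsf Y$ with values in $[1/(2A),2A]$, Taylor's theorem gives
$$\int p\log\frac p{p'}\ \asymp\ \int p\log^2\frac p{p'}\ \asymp\ \int(p-p')^2. \tag{2.1}$$

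### 2.2 State-space Markov models

The state takes values in a Borel space with a reference probability $\nu$, and $X_1\sim\nu$. The transition kernel is $q_\theta(x,x')\nu(dx')$. Given the states, the observations are independent and $Y_s$ has Lebesgue density $g_\theta(\cdot|X_s)$. Fix $\alpha>0$ and $A\ge2$.

**A.1** (Mixing.) $1/A\le q_\theta\le A$ and $1/A\le g_\theta\le A$.

**A.2** (Continuity.) The maps $\theta\mapsto q_\theta(x,x')$ and $\theta\mapsto g_\theta(y|x)$ have $C^\alpha$ norm at most $A$. Also, $|g_\theta(y|x)-g_\theta(y'|x)|\le A|y-y'|^{1/A}$.

The last condition allows an observation to be stored in $O(\log t)$ bits. It prevents lower bounds that merely exploit infinitely precise data.

Let $u_\theta(y|z)$ be the density of the next observation when the record so far is $z$. Its values lie in $[1/A,A]$. Under A.1 the filter forgets its initial law (Cappé et al., 2005, Section 4.3): if $z$ consists of the last $L$ entries of $z'$, then
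$$|u_\theta(y|z)-u_\theta(y|z')|\le C(1-A^{-2})^L. \tag{2.2}$$
Hence $u_\theta$ extends to infinite records. With $\bar E_\theta$ the stationary expectation, the Kullback–Leibler rate is
$$K(\theta,\vartheta)=\bar E_\theta\log\frac{u_\theta(Y_0|Y_{-\infty:-1})}{u_\vartheta(Y_0|Y_{-\infty:-1})}.$$
This is the excess predictive loss per step of a filter run with $\vartheta$ when the true value is $\theta$. Fix $\beta\in[\max\{1,\alpha\},\infty]$.

**A.3** (Identifiability.) $K(\theta,\vartheta)^{1/2}\ge|\theta-\vartheta|^\beta/A$ for all $\theta,\vartheta\in D$. For $\beta=\infty$ nothing is assumed.

We denote by $\mathcal M$ the class of models satisfying A.1–A.3, and we set $d_*=d(1/\alpha-1/\beta)$.

### 2.3 Recursive algorithms

**Definition 1.** A *recursive algorithm with $B\ge1$ bits* has a memory $W_s$ taking at most $2^B$ values. The initial value $W_0$ is fixed, and $W_s$ is drawn from a Markov kernel $\kappa_s(\cdot|W_{s-1},Y_s)$. The output is a probability measure $\hat\mu_t$ on $D$ determined by $W_t$. We write $\hat\theta_t$ for a draw from $\hat\mu_t$.

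Point estimators correspond to Dirac outputs. The kernels and the output map are arbitrary. They may depend on the model, the prior and the horizon $t$.

Given a prior $\mu_0$ for $\Theta$, let $\mu_t$ be the posterior and define
$$\mathcal E_t=E\,\big\|E[\hat\mu_t|Y_{1:t}]-\mu_t\big\|_{TV}.$$
The inner expectation averages over the algorithm's randomness, so particle approximations are not penalised for being discrete. For any set $F\subseteq D$ determined by $Y_{1:t}$,
$$\mathcal E_t\ge P(\Theta\in F)-P(\hat\theta_t\in F)\ge1-2P(\Theta\notin F)-P(\Theta\in F,\hat\theta_t\in F). \tag{2.3}$$

## 3 A recursive bank of filters

### 3.1 Surrogate likelihoods

We replace a parameter particle by a small cube carrying a few running sums. Erol et al. (2013) also use polynomial expansions to obtain running sums. Here it matters that the surrogate is itself a probability density, because a pointwise error $\delta$ then costs only $O(\delta^2)$ in expected log-likelihood. Put $L=\lceil\log^2t\rceil$.

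**Lemma 1.** *Assume A.1–A.2. There are a partition of $\mathsf Y$ into $t^{O(1)}$ cells and a grid $\mathsf G\subset D$ of $t^{O(1)}$ points with the following properties. Averaging $g_\theta$ over the cells changes the log-likelihood of at most $t$ observations by at most $1/t$. For each $\delta\in[1/t,1/(2A)]$ there are a partition $\mathcal Q_\delta$ of $D$ into equal cubes of side at least $\delta^{1/\alpha}/\log^Ct$, and conditional densities $\tilde u^\delta_\theta(y|z)$, such that:*

*(a) $\tilde u_\theta^\delta(y|z)$ depends only on the cells of $y$ and of the last $L$ entries of $z$;*

*(b) $|\tilde u^\delta_\theta-u_\theta|\le\delta$ everywhere;*

*(c) on one cube, a sum of at most $t$ functions $\theta\mapsto\log\tilde u_\theta^\delta(y|z)$ can be accumulated in $\tilde O(1)$ bits with uniform error at most $1/t$;*

*(d) the cube containing $\theta$ contains some $\vartheta\in\mathsf G$ with $K(\theta,\vartheta)\le t^{-2}$.*

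**Proof:** See Appendix A. □

### 3.2 Recursive algorithms

Divide the observations into *windows* of length $L+1$, each preceded by a gap of length $L$. The *score* of $\vartheta$ on a window $(z,y)$ is $\log\tilde u^\delta_\vartheta(y|z)$. The first algorithm keeps a champion and challenges it with $N$ cubes at a time, as in streaming best-arm selection (Assadi and Wang, 2020). The constants $b,b'$ are chosen in Section 5.1.

**Algorithm 1.** Point estimation.

1. *Initialisation.* Choose any champion $\vartheta\in\mathsf G$. Set $U=D$ and $\delta=1/(2A)$.
2. *Stage of accuracy $\delta$.* Split the cubes of $\mathcal Q_\delta$ that meet $U$ into as few groups of at most $N$ as possible. For each group in turn:
   - (a) Average the scores over the next $\lceil L/\delta^2\rceil$ windows, on the cubes of the group and at $\vartheta$.
   - (b) Find the grid point $\vartheta'$ of the group with the largest average. Replace $\vartheta$ by $\vartheta'$ if its average exceeds that of $\vartheta$ by more than $(b/2+1)\delta^2$.
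3. *Refinement.* Report $\vartheta$. Let $U$ be the ball in $D$ with centre $\vartheta$ and radius $(Ab'\delta)^{1/\beta}$. Halve $\delta$ and return to step 2.

The output is the last point reported, or the initial champion if there is none.

**Algorithm 2.** Posterior approximation.

If $d_*\ge2$, store the cell of each observation and output the posterior given these cells. Otherwise proceed as follows.

1. Run Algorithm 1 with $N=\lceil t^{d_*/2}\rceil$. Let $U_i$ be its region $U$ just before time $2^i$.
2. For $2^i\le s<2^{i+1}$, put $\delta_i=2^{-i/2}/\log^2t$ and accumulate $\log\tilde u^{\delta_i}_\theta(Y_s|Y_{1:s-1})$ on the cubes of $\mathcal Q_{\delta_i}$ that meet $U_i$.
3. Multiply the prior by the exponential of the total of these sums, restrict it to $\bigcap_iU_i$, and normalise. Output the prior if the mass is zero.

## 4 Summary of results

### 4.1 Error rates and memory

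Define
$$r(t,B)=\max\Big\{t^{-1/2},\ \min\big\{B^{-1/2},\,(Bt)^{-1/(2+d_*)}\big\}\Big\}.$$
Results 1 and 2 hold up to powers of $\log t$, with $A$ large enough in terms of $d,\alpha,\beta$.

**Result 1** (Theorem 2). For $B$ at least polylogarithmic, the minimax value of $EK(\theta,\hat\theta_t)^{1/2}$ over $\mathcal M$ is $r(t,B)$. If $\beta<\infty$, the minimax value of $E|\hat\theta_t-\theta|$ is $r(t,B)^{1/\beta}$.

**Result 2** (Theorem 3). With $t^{\min\{1,d_*/2\}}$ bits one can make $\mathcal E_t\to0$ for every model in $\mathcal M$ and every prior. If $d_*>0$, fewer bits force $\mathcal E_t\to1$ in the worst case.

**Result 3** (Theorems 4 and 5). Let $0\le\gamma<\min\{1,d/(2\alpha)\}$. Every algorithm with $t^\gamma$ bits fails to approximate the posterior of one fixed model satisfying A.1–A.2, along a sequence of times. It also fails on horizon-dependent finite-state models with binary observations, which satisfy a Doeblin condition in place of A.1.

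For Lipschitz models the rates are as follows.

| Identifiability | $d_*$ | Error $K^{1/2}$ with polylogarithmic memory | Bits for the posterior |
|---|---|---|---|
| $\beta=1$ | $0$ | $t^{-1/2}$ | polylogarithmic |
| $\beta=2$ | $d/2$ | $t^{-2/(d+4)}$ | $t^{\min\{1,d/4\}}$ |
| none, $d=1$ | $1$ | $t^{-1/3}$ | $t^{1/2}$ |
| none, $d\ge2$ | $d$ | $t^{-1/(d+2)}$ | $t$ |

The number $d_*$ is the analogue of the near-optimality dimension of continuum-armed bandits (Bubeck et al., 2011). Each observation carries information about every parameter value, but in the worst case a small memory can accumulate that information for only about $B$ values at a time.

### 4.2 Comparison with the nested particle filter and SMC²

The two terms in the inner minimum of $r(t,B)$ correspond to the two designs compared by Crisan and Míguez (2018). The term $(Bt)^{-1/(2+d_*)}$ comes from spending the memory on a bank of filters. The term $B^{-1/2}$ comes from spending it on raw observations, to be processed by a batch method. No hybrid improves on the better of the two by more than a logarithmic factor in the minimax sense.

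For $\alpha\ge1$, A.1–A.2 imply the conditions that Crisan and Míguez (2018) place on the model. A nested particle filter with $w$-bit arithmetic and a $d_x$-dimensional state satisfies Definition 1 with $B=w(Nd+NMd_x)$, whatever its jittering kernel. On the model of Theorem 4 with $\alpha=1$ and $d\ge2$, it cannot track the posterior unless $wNM\ge t^{1-o(1)}$ at infinitely many times. This is consistent with their convergence theorem, in which $t$ is fixed.

## 5 Analysis

We first prove the upper bounds. We then bound what a finite memory can know about a high-dimensional martingale, deduce the trade-off for orthogonal alternatives, and embed these alternatives in $\mathcal M$.

### 5.1 Upper bounds

**Proposition 1.** *Assume A.1–A.3. Algorithm 1 uses $\tilde O(N)$ bits and completes the stage of accuracy $\delta$ after $\tilde O(\delta^{-2}+\delta^{-2-d_*}/N)$ observations. For every $\theta$, with probability at least $1-1/t$, each stage completed by time $t$ ends with $K(\theta,\vartheta)^{1/2}\le b'\delta$ and $\theta\in U$.*

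**Proof:** In the stage of accuracy $\delta$, the region $U$ has radius at most $C\delta^{1/\beta}$, so it meets $\tilde O(\delta^{-d_*})$ cubes. This gives the time bound. The memory bound follows from Lemma 1(a) and (c).

Let $R(\vartheta)=\bar E_\theta\log(u_\theta/\tilde u^\delta_\vartheta)$, with both densities evaluated at $(Y_0|Y_{-\infty:-1})$. By (2.1) and Lemma 1(b),
$$R(\vartheta)\le C\big(K(\theta,\vartheta)+\delta^2\big),\qquad K(\theta,\vartheta)\le C\big(R(\vartheta)+\delta^2\big). \tag{5.1}$$
On a stationary window, the score of $\vartheta'$ minus that of $\vartheta$ is bounded and has mean $R(\vartheta)-R(\vartheta')$. By (2.1), its second moment is at most $C(R(\vartheta)+R(\vartheta'))$.

By A.1, the joint law of the windows is within $t(1-1/A)^L$ in total variation of that of independent stationary windows. Let $\hat\Delta(\vartheta',\vartheta)$ be the computed difference of average scores. Bernstein's inequality and a union bound show that, with probability at least $1-1/t$,
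$$\big|\hat\Delta(\vartheta',\vartheta)-R(\vartheta)+R(\vartheta')\big|\le\tfrac14\big(R(\vartheta)+R(\vartheta')\big)+\delta^2 \tag{5.2}$$
for all stages, all runs of $\lceil L/\delta^2\rceil$ consecutive windows and all pairs in $\mathsf G$. Indeed, there are $t^{O(1)}$ such events, and each fails with probability at most $2e^{-cL}$.

Work on this event and suppose that $\theta\in U$ at the start of a stage. By Lemma 1(d) and (5.1), some group contains a grid point $\vartheta^*$ with $R(\vartheta^*)\le C_0\delta^2$. Set $b=8+5C_0$. When that group is examined, (5.2) gives two possibilities.

- The champion is replaced. Then $\hat\Delta(\vartheta',\vartheta^*)\ge0$, so $\frac34R(\vartheta')\le(\frac54C_0+1)\delta^2$.
- The champion is kept. Then $\hat\Delta(\vartheta^*,\vartheta)\le(b/2+1)\delta^2$, so $\frac34R(\vartheta)\le(b/2+2+\frac54C_0)\delta^2$.

In both cases the champion now has $R\le b\delta^2$. Later replacements in the stage preserve this bound, because they satisfy $\frac34R(\vartheta')<\frac54R(\vartheta)-\frac b2\delta^2$.

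By (5.1), the stage ends with $K(\theta,\vartheta)^{1/2}\le b'\delta$ for a constant $b'$. By A.3, the next region contains $\theta$. Induction completes the proof. □

**Proposition 2.** *Assume A.1–A.3. For every prior, Algorithm 2 uses $\tilde O(t^{\min\{1,d_*/2\}})$ bits and satisfies $E\|\hat\mu_s-\mu_s\|_{TV}\le1/\log t$ for each $s\le t$.*

**Proof:** The case $d_*\ge2$ follows from the first assertion of Lemma 1, so let $d_*<2$. By the time bound in Proposition 1, $U_i$ has radius $\tilde O(2^{-i/(2\beta)})$. It therefore meets $\tilde O(2^{id_*/2})$ cubes of $\mathcal Q_{\delta_i}$, which gives the memory bound.

The conditional densities in step 2 define, for every $\theta\in D$, a probability law for $Y_{1:s}$. By the chain rule and (2.1), the relative entropy of the true law with respect to it is at most
$$C\sum_{i\le\log_2t}2^i\delta_i^2\le C\log^{-3}t.$$
Let $\tilde\mu_s$ be the posterior under this surrogate law. The expected total variation distance between two posteriors is at most twice the distance between the joint laws. Pinsker's inequality thus gives $E\|\tilde\mu_s-\mu_s\|_{TV}\le C\log^{-3/2}t$.

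Restricting $\tilde\mu_s$ to $U'=\bigcap_iU_i$ changes it by at most
$$\tilde\mu_s(D\setminus U')\le\mu_s(D\setminus U')+\|\tilde\mu_s-\mu_s\|_{TV}.$$
The first term on the right has expectation $P(\Theta\notin U')\le1/t$. Rounding contributes $O(t^{-1}\log t)$. □

### 5.2 What a finite memory can retain

In Sections 5.2 and 5.3 and Appendix B, constants are absolute, $m,t\ge2$ and $\Lambda=\log(mt)$.

Let $v_1,\dots,v_n\in[-1,1]^m$, with $n\le t$, be martingale differences for a filtration $(\mathcal F_s)$. Assume that
$$E[\langle x,v_s\rangle^2|\mathcal F_{s-1}]\le\|x\|^2\qquad\text{for all }x\in\mathbb R^m. \tag{5.3}$$
For $J\subseteq\{1,\dots,m\}$, put
$$S(J)=\sum_s\sum_{j\in J}v_{s,j},\qquad V(J)=\sum_s\Big(\sum_{j\in J}v_{s,j}\Big)^2.$$
The first lemma is a martingale form of the upper restricted isometry bound of Rudelson and Vershynin (2008).

**Lemma 2.** *With probability at least $1-1/(2mt)$, every $J$ satisfies $V(J)\le C\Lambda\,(n|J|+\Lambda^2|J|^2)$.*

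**Proof:** See Appendix B. □

A memory that stores about $B$ of the increments shifts the conditional mean of every coordinate by about $\sqrt B$. The next lemma shows that the total excess over this level depends on $m$ only through $\Lambda$.

**Lemma 3.** *Let $W$ be any random variable with at most $2^B$ values, and let $G=E[\sum_sv_s|W]$. If $\tau\ge C\Lambda^2\sqrt B$, then*
$$E\sum_{j=1}^m(G_j-\tau)_+\le C\Lambda^2Bn/\tau.$$

**Proof:** We may assume $\tau\le n$, since otherwise the left side vanishes. For each value $w$ of $W$, let $J_w=\{j:G_j(w)>\tau\}$ and $k_w=|J_w|$. The left side equals $E[S(J_W)-\tau k_W]$.

We use a standard self-normalised martingale bound (cf. Bercu and Touati, 2008). Since $e^{x-x^2}\le1+x+x^2$ for all real $x$, condition (5.3) gives, for fixed $J$ and $\lambda>0$,
$$E\exp\{\lambda S(J)-\lambda^2V(J)-\lambda^2n|J|\}\le1.$$
Let $x=B+\log(2mt)$. Let $\Gamma_w=C\Lambda(nk_w+\Lambda^2k_w^2)$ be the bound on $V(J_w)+nk_w$ supplied by Lemma 2. For each $w$ with $k_w>0$, apply Markov's inequality with $\lambda=(x/\Gamma_w)^{1/2}$.

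By a union bound and Lemma 2, with probability at least $1-1/(mt)$ every $w$ satisfies
$$S(J_w)\le2\sqrt{x\Gamma_w}\le C_1\Lambda\sqrt{Bnk_w}+C_1\Lambda^2\sqrt B\,k_w.$$
If $\tau\ge2C_1\Lambda^2\sqrt B$, then on this event
$$S(J_w)-\tau k_w\le C_1\Lambda\sqrt{Bnk_w}-\tau k_w/2\le C_1^2\Lambda^2Bn/(2\tau).$$
The complementary event contributes at most $nm/(mt)\le n/\tau$ to the expectation. □

### 5.3 Orthogonal alternatives

Let $P_0$ be a probability measure on any measurable space. Let $f_1,\dots,f_m$ satisfy
$$|f_j|\le1,\qquad\int f_j\,dP_0=0,\qquad\int\Big(\sum_jx_jf_j\Big)^2dP_0\le\|x\|^2\quad(x\in\mathbb R^m). \tag{5.4}$$
Put $dP_j=(1+\delta f_j)\,dP_0$. We write $E_j$ for expectation when the observations are i.i.d. with law $P_j$.

**Theorem 1.** *Assume (5.4) and $C\Lambda^6B\delta^2\le1$. For every recursive algorithm with $B$ bits and all functions $\psi_1,\dots,\psi_m$ with values in $[0,1]$,*
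$$\sum_{j=1}^mE_j\psi_j(W_t)\le2\sum_{j=1}^mE_0\psi_j(W_t)+C\Lambda^4Bt\delta^2.$$
*In particular, a uniformly chosen index is identified with probability at most $(2+C\Lambda^4Bt\delta^2)/m$.*

Truncation arguments also appear in Garg et al. (2018) and Dagan and Shamir (2018). Here we cap the likelihood ratios of the memory transitions on every dyadic time interval. The capped ratios are dominated by conditional means of martingales with bounded coefficients, so Lemma 3 controls the mass removed.

**Proof:** By adding idle steps we may assume $t=2^k$. Put $\eta=1/k$. We work under $E_0$, with $\mathcal F_s=\sigma(Y_{1:s},W_{0:s})$. Operations on vectors in $\mathbb R^m$ are coordinatewise, and $f=(f_1,\dots,f_m)$.

For a dyadic interval $I=(s_0,s_2]$, write
$$E_I[\cdot]=E_0[\cdot|W_{s_0},W_{s_2}],\qquad\Pi_I=\prod_{s\in I}(1+\delta f(Y_s)).$$
If $|I|>1$, let $I'=(s_0,s_1]$ and $I''=(s_1,s_2]$ be its halves. We use the following consequence of the Markov property:

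(M) Given $(W_{s_0},W_{s_1},W_{s_2})$, the families $(Y_s,W_s)_{s\in I'}$ and $(Y_s,W_s)_{s\in I''}$ are independent. The conditional law of each depends only on the memory at its own two endpoints.

*Step 1: capped ratios.* For $I=\{s\}$, set $\ell_I^+=E_I\Pi_I$ and $S_I=\delta f(Y_s)$. For longer intervals, set
$$\ell_I^+=E_I[\ell_{I'}\ell_{I''}],\qquad S_I=S_{I'}+\ell_{I'}S_{I''}.$$
In both cases let $\ell_I=\min\{\ell_I^+,1+\eta\}$. We claim that
$$0\le\ell_I\le\ell_I^+\le E_I\Pi_I,\qquad\ell_I^+\le1+E_IS_I. \tag{5.5}$$
Both claims hold for singletons. The first passes from the halves to $I$ by (M). For the second, induction and (M) give
$$\begin{aligned}\ell_{I'}\ell_{I''}-1&=(\ell_{I'}-1)+\ell_{I'}(\ell_{I''}-1)\\&\le E_{I'}S_{I'}+\ell_{I'}E_{I''}S_{I''}=E_0[S_I|W_{s_0},W_{s_1},W_{s_2}],\end{aligned}$$
and we apply $E_I$.

*Step 2: the mass removed on one interval.* Unfolding the recursion gives
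$$S_I=\delta\sum_{s\in I}\omega_{I,s}f(Y_s),$$
where $\omega_{I,s}$ is a product of at most $k$ vectors $\ell_{\tilde I}$, over intervals $\tilde I$ ending before $s$. Thus $\omega_{I,s}$ is $\mathcal F_{s-1}$-measurable, with coordinates between $0$ and $(1+\eta)^k\le3$.

By (5.4), the vectors $v_s=\omega_{I,s}f(Y_s)/3$ satisfy the assumptions of Section 5.2. Apply Lemma 3 conditionally on $W_{s_0}$, with $W=W_{s_2}$ and $\tau=\eta/(3\delta)$. Its hypothesis holds because $k\le C\Lambda$ and $\Lambda^6B\delta^2$ is small. Together with (5.5), this gives
$$\varepsilon_I:=\sum_jE_0[\ell^+_{I,j}-\ell_{I,j}]\le\sum_jE_0(E_IS_{I,j}-\eta)_+\le C\Lambda^3B|I|\delta^2. \tag{5.6}$$

*Step 3: the total mass removed.* Let $\Delta_I=1-E_0[\ell_I|W_{s_0}]$, which is nonnegative by (5.5), and let $T_I=\sum_jE_0\Delta_{I,j}$. Conditioning on $\mathcal F_{s_1}$ yields
$$E_0\ell_I^+=E_0[\ell_{I'}(1-\Delta_{I''})]\ge1-E_0\Delta_{I'}-(1+\eta)E_0\Delta_{I''}.$$
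Hence $T_I\le\varepsilon_I+T_{I'}+(1+\eta)T_{I''}$, while $T_I=\varepsilon_I$ for singletons. Each of the $k+1$ dyadic levels has total length $t$. By (5.6),
$$T_{(0,t]}\le3\sum_I\varepsilon_I\le C\Lambda^4Bt\delta^2.$$

*Step 4: conclusion.* Take $I=(0,t]$. The likelihood ratio of $W_t$ under hypothesis $j$ is $E_I\Pi_{I,j}$. It has mean one and dominates $\ell_{I,j}$, which is at most $2$. Therefore
$$E_j\psi_j(W_t)\le E_0[\ell_{I,j}\psi_j(W_t)]+1-E_0\ell_{I,j}\le2E_0\psi_j(W_t)+E_0\Delta_{I,j}.$$
Summing over $j$ proves the theorem. □

**Remark 2.** Noisy parities on $n$ bits satisfy (5.4) with $m=2^n$. For large $n$, a learner with $B\le c\delta^{-2}\Lambda^{-6}$ that succeeds with probability $1/2$ needs $t\ge c2^n/(\Lambda^4B\delta^2)$. This gives the memory threshold conjectured by Garg et al. (2021) up to a factor polynomial in $n$. It does not give their conjectured factor $n^2$.

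### 5.4 Least favourable models

Let $\varphi$ be the tensor-product hat function on $\mathbb R^d$, convolved with an even smooth probability density of small support. Then $\varphi\ge0$ is smooth and supported in $(-2,2)^d$. The functions $\Phi_i(x)=\varphi(x-i)$, $i\in\mathbb Z^d$, satisfy $\sum_i\Phi_i(x)=1$ and $\sum_ii\,\Phi_i(x)=x$. It follows that
$$\max_i\Phi_i(x)\ge4^{-d},\qquad\|\Phi(x)-\Phi(x')\|\ge c\min\{1,|x-x'|\}. \tag{5.7}$$
For the second bound, use $x-x'=\sum_i(i-x)(\Phi_i(x)-\Phi_i(x'))$ when $|x-x'|<4$. Otherwise the two vectors have disjoint supports.

Given $\delta\in(0,1/4]$, put
$$H=\delta^{1/\beta},\qquad k=\lceil H\delta^{-1/\alpha}\rceil,\qquad h=H/(4k),\qquad m=k^d.$$
Then $h\asymp\delta^{1/\alpha}$ and $\delta^{-d_*}\le m\le2^d\delta^{-d_*}$.

Let $e_n(y)=\cos(2\pi ny_1)$. Assign distinct integers $n(i)\in(d,Ch^{-d}]$ to the indices $i$ for which $\Phi_i(\cdot/h)$ is not identically zero on $D$. Consider the model with a one-point state space and
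$$g_\theta(y)=1+\frac1{4d}\sum_{l=1}^d(\theta_l-H)_+^\beta\,e_l(y)+\delta\sum_i\Phi_i(\theta/h)\,e_{n(i)}(y). \tag{5.8}$$
For $\beta=\infty$ we have $H=1$ and the first sum is absent.

**Lemma 4.** *(a) The model (5.8) belongs to $\mathcal M$ if $A\ge A_0(d,\alpha,\beta)$. It satisfies*
$$K(\theta,\vartheta)^{1/2}\ge c\delta\min\{1,|\theta-\vartheta|/h\}.$$

*(b) Let $\Theta$ be uniform on $[0,H]^d$. Suppose that $m\ge2$ and $C\Lambda^6B\delta^2\le1$. Then every recursive algorithm with $B$ bits satisfies, for all $\varrho>0$,*
$$P(|\hat\theta_t-\Theta|\le\varrho)\le2(2\varrho/H)^d+C\Lambda^4Bt\delta^2/m.$$

**Proof:** (a) Here constants do not depend on $A$. We have $\frac12\le g_\theta\le\frac32$. The $C^\alpha$ norm in $\theta$ is bounded, because $\beta\ge\alpha$, $\delta h^{-\alpha}\le C$, and the bumps have bounded overlap. With $\varsigma=\min\{1,\alpha/d\}$, the $\varsigma$-Hölder constant in $y$ is at most $C+C\delta h^{-d\varsigma}\le C$.

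Write $x=|\theta-\vartheta|$. Orthogonality, (2.1) and (5.7) give
$$K(\theta,\vartheta)^{1/2}\ge c\max_l\big|(\theta_l-H)_+^\beta-(\vartheta_l-H)_+^\beta\big|+c\delta\min\{1,x/h\}.$$
Let $\beta<\infty$. If $x\ge2H$, the maximum is at least $(x-H)^\beta\ge(x/2)^\beta$. If $x\le2H$, then $\delta\min\{1,x/h\}\ge\delta x/(2H)\ge(x/2)^\beta$. This proves A.3.

(b) Write $\Theta=4h(j+\xi)$, where $j$ is uniform on $\{0,\dots,k-1\}^d$ and $\xi$ is independent and uniform on $[0,1)^d$. Given $\xi$, the observations have density $1+\delta f_j$ with
$$f_j=\sum_i\Phi_i(4j+4\xi)\,e_{n(i)}.$$
These functions are centred and bounded by one. They are orthogonal because they involve disjoint sets of indices $i$. Thus (5.4) holds with $P_0$ uniform.

Apply Theorem 1 with $\psi_j$ equal to the $\hat\mu_t$-mass of the ball of radius $\varrho$ around $4h(j+\xi)$. Divide by $m$ and integrate over $\xi$. Under $P_0$ the output is independent of $\Theta$, and any ball of radius $\varrho$ has prior mass at most $(2\varrho/H)^d$. □

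### 5.5 Minimax error and memory

**Theorem 2.** *Let $A\ge A_0(d,\alpha,\beta)$, let $t$ be large and let $B\ge\log^Ct$. Then*
$$\frac{r(t,B)}{\log^Ct}\ \le\ \sup_{\mathcal M}\ \inf\ \sup_{\theta\in D}E_\theta K(\theta,\hat\theta_t)^{1/2}\ \le\ r(t,B)\log^Ct,$$
*where the infimum is over recursive algorithms with $B$ bits. If $\beta<\infty$, the same bounds hold for $E_\theta|\hat\theta_t-\theta|$ with $r(t,B)^{1/\beta}$ in place of $r(t,B)$. The lower bounds hold for all $B\ge1$.*

**Proof:** *Upper bounds.* Run Algorithm 1 with $N=\lfloor B/\log^Ct\rfloor$. Since $K\le C$, Proposition 1 bounds the risk by
$$\tilde O\big(\max\{t^{-1/2},(Bt)^{-1/(2+d_*)}\}\big).$$
Alternatively, store the cells of the first $\min\{t,\lfloor B/(C\log t)\rfloor\}$ observations, and let the output map run Algorithm 1 on them with no limit on $N$. This gives risk $\tilde O(\max\{t^{-1/2},B^{-1/2}\})$. The better of the two is $\tilde O(r(t,B))$. The bound on $E_\theta|\hat\theta_t-\theta|$ follows from A.3 and Jensen's inequality.

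*Lower bounds when $r(t,B)=t^{-1/2}$.* Use (5.8) with $\delta=ct^{-1/2}$. The densities at $\theta=0$ and $\theta=(H,\dots,H)$ differ by at most $2\delta$. For small $c$, the two laws of $Y_{1:t}$ are therefore within $1/2$ in total variation. Under one of them, $|\hat\theta_t-\theta|\ge H/2$ with probability at least $1/4$. Lemma 4(a) gives both lower bounds.

*Lower bounds when $r(t,B)>t^{-1/2}$.* In this case $d_*>0$. Use (5.8) with $\delta=r(t,B)/\log^4t$. Then $m\ge2$, $\Lambda\le C\log t$, and
$$B\delta^2\le\log^{-8}t,\qquad Bt\delta^2/m\le Bt\delta^{2+d_*}\le\log^{-8}t.$$
Lemma 4(b) with $\varrho=H/16$ shows that $|\hat\theta_t-\Theta|>H/16$ with probability at least $1/2$. On that event $K(\Theta,\hat\theta_t)^{1/2}\ge c\delta$, by Lemma 4(a). Since $H=\delta^{1/\beta}$, both bounds follow. □

**Theorem 3.** *Let $\gamma_*=\min\{1,d_*/2\}$.*

*(a) For every model in $\mathcal M$ and every prior, $t^{\gamma_*}\log^Ct$ bits suffice to obtain $E\|\hat\mu_s-\mu_s\|_{TV}\le1/\log t$ for all $s\le t$.*

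*(b) Let $d_*>0$ and $A\ge A_0(d,\alpha,\beta)$. For each large $t$ there are a model in $\mathcal M$ and a prior such that $\mathcal E_t\ge1-o(1)$, uniformly over recursive algorithms with $B\le t^{\gamma_*}/\log^Ct$ bits. If $\beta=\infty$, the prior is uniform on $D$, and the expected distance between the means of $\hat\mu_t$ and $\mu_t$ is also at least $1/25$.*

**Proof:** Part (a) is Proposition 2.

For (b), use (5.8) with $\delta=t^{-1/2}\log t$ and the uniform prior on $[0,H]^d$. Let $\hat\imath$ maximise the empirical mean of $e_{n(i)}(Y_s)$, whose expectation is $\delta\Phi_i(\theta/h)/2$. By (5.7), Hoeffding's inequality and a union bound over $t^{O(1)}$ indices, $\Phi_{\hat\imath}(\Theta/h)>0$ with probability $1-o(1)$. So the ball $F$ of radius $2h$ around $h\hat\imath$ satisfies $P(\Theta\notin F)\to0$.

The restriction on $B$ gives $\Lambda^6B\delta^2\to0$ and $\Lambda^4Bt\delta^2/m\to0$. Lemma 4(b) yields
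$$P(|\hat\theta_t-\Theta|\le4h)\le2^{d+1}/m+o(1)\to0.$$
Now (2.3) gives $\mathcal E_t\to1$.

If $\beta=\infty$, apply Lemma 4(b) with $\varrho=1/16$ to the algorithm that outputs the mean of $\hat\mu_t$. Its expected distance from $\Theta$ is at least $3/64-o(1)$. That of the posterior mean is at most $2E|\Theta-h\hat\imath|$, which tends to zero. □

## 6 Two examples

The model (5.8) depends on the horizon and uses real-valued observations. We remove each of these features in turn. In this section $\beta=\infty$ and the prior is uniform on $D$. We consider exponents such that
$$\gamma\ge0,\qquad\max\Big\{\frac\gamma2,\frac{(1+\gamma)\alpha}{2\alpha+d}\Big\}<\rho<\frac12. \tag{6.1}$$
Such a $\rho$ exists exactly when $\gamma<\min\{1,d/(2\alpha)\}$. If $B\le t^\gamma$, $\delta\asymp t^{-\rho}$ and $m=t^{\rho d/\alpha+o(1)}$, then (6.1) implies
$$\Lambda^6B\delta^2\to0,\qquad\Lambda^4Bt\delta^2/m\to0. \tag{6.2}$$

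### 6.1 A fixed model

**Theorem 4.** *For all $d$, $\alpha$ and $\epsilon\in(0,1)$, there is one model satisfying A.1–A.2, for some $A$, with the following property. For every pair $(\gamma,\rho)$ satisfying (6.1) there are times $t_k\to\infty$ at which every recursive algorithm with $t_k^\gamma$ bits has*
$$\mathcal E_{t_k}\ge1-\epsilon\qquad\text{and}\qquad P\big(K(\Theta,\hat\theta_{t_k})^{1/2}\ge t_k^{-\rho}\big)\ge1-\epsilon.$$

**Proof:** For $k\ge1$, put
$$h_k=2^{-k!},\qquad\epsilon_k=\epsilon2^{-k}/(8d),\qquad\delta_k=2^{-k-1}(\epsilon_kh_k)^\alpha.$$
The cubes of level $k$ are the dyadic cubes of side $h_k$. Number all cubes level by level, so that a cube $Q$ of level $k$ has number $n(Q)\le2h_k^{-d}$.

For such a cube, choose a smooth $\chi_Q$ with values in $[0,1]$ and support inside $Q$. Let it equal one at the points of $Q$ at distance at least $\epsilon_kh_k$ from the boundary, and let its derivatives of order $l$ be $O((\epsilon_kh_k)^{-l})$. Take i.i.d. observations with density
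$$g_\theta=1+\sum_{k\ge1}\delta_k\sum_{Q\text{ of level }k}\chi_Q(\theta)\,e_{n(Q)}.$$
Then $\frac12\le g_\theta\le\frac32$. Level $k$ contributes $O(2^{-k})$ to the $C^\alpha$ norm in $\theta$ and to the $\min\{1,\alpha/d\}$-Hölder constant in $y$. So A.1–A.2 hold.

Let $Q_k(\theta)$ be the cube of level $k$ containing $\theta$. Let $D_0$ be the set on which $\chi_{Q_k(\theta)}(\theta)=1$ for every $k$. Then $P(\Theta\notin D_0)\le\sum_k2d\epsilon_k=\epsilon/4$.

If $\theta\in D_0$ and $\vartheta\notin Q_k(\theta)$, the coefficients of $e_{n(Q_k(\theta))}$ in $g_\theta$ and $g_\vartheta$ differ by $\delta_k$. Hence $K(\theta,\vartheta)^{1/2}\ge c_0\delta_k$. Set $t_k=\lceil(c_0\delta_k)^{-1/\rho}\rceil$.

Condition on $Q_{k-1}(\Theta)$, and let $P_0$ have density
$$g^0=1+\sum_{l<k}\delta_le_{n(Q_l(\Theta))}.$$
The cube $Q_k(\Theta)$ is uniform among $m=(h_{k-1}/h_k)^d=t_k^{\rho d/\alpha+o(1)}$ subcubes $Q$. Since $g^0\ge\frac12$, the functions $f_Q=e_{n(Q)}/(2g^0)$ satisfy (5.4).

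For $\theta\in D_0\cap Q$, the density $g_\theta$ is within $h_{k+1}^\alpha$ of $(1+2\delta_kf_Q)g^0$, and $t_kh_{k+1}^\alpha\to0$. Theorem 1 and (6.2) therefore give
$$P\big(\Theta\in D_0,\ \hat\theta_{t_k}\in Q_k(\Theta)\big)\to0.$$
This proves the second assertion for large $k$.

Let $F$ be the cube of level $k$ that maximises the empirical mean of $e_{n(Q)}$. Because $\rho<1/2$, Hoeffding's inequality gives $P(\Theta\in D_0,\Theta\notin F)\to0$. By (2.3), $\mathcal E_{t_k}\ge1-3\epsilon/4-o(1)$. Discarding finitely many $k$ completes the proof. □

### 6.2 Binary observations

For i.i.d. binary observations, one counter determines the posterior. Hidden dynamics can raise the memory requirement to nearly the whole record, even when they are uniformly ergodic.

**Theorem 5.** *Let $0\le\gamma<\min\{1,d/(2\alpha)\}$. There is $a\in(0,1/4)$ such that, for each large $t$, some finite-state hidden Markov model has the following properties.*

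- *Each observation is a $\pm1$-valued function of the state, flipped with probability $a$.*
- *The transition kernel is $(1-a)\tau+a\,p_\theta\nu$. The kernel $\tau$ does not depend on $\theta$, and the density $p_\theta\in[\frac12,\frac32]$ has $C^\alpha$ norm bounded independently of $t$.*
- *Every recursive algorithm with $t^\gamma$ bits has $\mathcal E_t\ge1-o(1)$.*

**Proof:** Choose $\rho$ as in (6.1). Put $\delta=t^{-\rho}$ and take $h$, $m$ and the indices $i$ as in Section 5.4. For some $n\le C\log t$, assign to these indices distinct sets $T_i\subseteq\{1,\dots,n\}$, each containing $1$ and $n$.

Let $\nu$ be uniform on $\{-1,1\}^n$ and define
$$\bar e_i(x)=\prod_{l\in T_i}x_l,\qquad p_\theta=1+\delta\sum_i\Phi_i(\theta/h)\,\bar e_i.$$
The state is a word in $\{-1,1\}^n$. With probability $1-a$ it is shifted left and a fair sign is appended. With probability $a$ it is redrawn from $p_\theta\nu$. The observation is its first letter, flipped with probability $a$.

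Condition on the redraw times, whose law does not depend on $\theta$. The observations between two redraws are generated from one word and from randomness that does not depend on $\theta$. The algorithm thus induces a recursive algorithm with the same memory, fed with at most $t$ i.i.d. words. The proof of Lemma 4(b) applies with $\bar e_i$ in place of $e_{n(i)}$. With (6.2), it gives $P(|\hat\theta_t-\Theta|\le4h)\to0$.

Under $p_\theta\nu$, any set of letters that omits the first or the last one is uniformly distributed. So, given the redraw times, $n$ consecutive observations are uniform unless they display one complete redrawn word. For $s\ge2$ it follows that
$$E_\theta\,\bar e_i(Y_{s:s+n-1})=a(1-a)^{n-1}(1-2a)^{|T_i|}\,\delta\,\Phi_i(\theta/h).$$
Fix $\rho'\in(\rho,\frac12)$. If $a$ is small enough, (5.7) shows that the largest of these means exceeds $t^{-\rho'}$ for large $t$.

Blocks separated by gaps of length $L$ are within $t(1-a)^L$ in total variation of being independent. By Hoeffding's inequality, the index $\hat\imath$ with the largest empirical mean over such blocks satisfies $|\Theta-h\hat\imath|<2h$ with probability $1-o(1)$. Inequality (2.3) finishes the proof. □

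## 7 Conclusions

Over Hölder classes of well-specified, strongly mixing models, the price of recursion is set by the gap between the continuity and identifiability exponents. When the exponents agree, polylogarithmic memory gives the batch rate up to logarithms and approximates the posterior. When they differ, matching batch inference takes polynomial memory in the worst case, and nearly the whole record once $d_*\ge2$. The least favourable models have a trivial state filter, so better inner filters or jittering kernels cannot remove the loss.

We have not optimised the logarithmic factors. It remains open whether the upper bounds can be attained, on general state spaces, by a simulation-based method whose computing time per step is comparable to its memory.

## Appendix A: Proof of Lemma 1

Partition $\mathsf Y$ into dyadic cells with side between $t^{-3A}/2$ and $t^{-3A}$. Let $\bar g_\theta$ be the cell average of $g_\theta$. It has the same bounds and the same smoothness in $\theta$, and $|\log(\bar g_\theta/g_\theta)|\le Ct^{-3}$. The log-likelihood of $n$ observations therefore changes by at most $Cnt^{-3}$, which proves the first assertion.

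Let $\bar u_\theta(y|z)$ be the predictive density of the modified model, computed from the last $L$ entries of $z$, or from all of $z$ if it is shorter. By (2.2),
$$|\bar u_\theta-u_\theta|\le CLt^{-3}+C(1-A^{-2})^L\le t^{-2}. \tag{A1}$$

Put $\lambda=L^{-1/\min\{\alpha,1\}}$. Consider a cube of side $\lambda$ in $D$, rescaled to unit size, and a point $\theta_0$ in it. For at most $L+1$ time steps, the joint log-density $F_\theta$ of states and observations is a sum of $O(L)$ terms of bounded $C^\alpha$ norm. After rescaling, $F_\theta-F_{\theta_0}$ has $C^\alpha$ norm at most $C$.

The likelihood ratio of the observations between $\theta$ and $\theta_0$ is an average of $\exp(F_\theta-F_{\theta_0})$. It is therefore bounded below and has bounded rescaled $C^\alpha$ norm. Since $\bar u_\theta/\bar u_{\theta_0}$ is a quotient of two such ratios, $\bar u_\theta$ also has bounded rescaled $C^\alpha$ norm.

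Let $\mathcal Q_\delta$ consist of dyadic cubes with the largest side not exceeding $c\lambda\delta^{1/\alpha}$. On each cube, let $\tilde u^\delta_\theta$ be the Taylor polynomial of $\bar u_\theta$ at the centre, of degree $\lceil\alpha\rceil-1$. For small $c$ the remainder is at most $\delta/2$. With (A1), this proves (b) and places $\tilde u_\theta^\delta$ in $[1/(2A),2A]$. Expanding the identity $\int\bar u_\theta\,dy=1$ shows that $\tilde u^\delta_\theta$ integrates to one. Property (a) holds by construction.

On $[1/(2A),2A]$, the logarithm is within $t^{-3}$ of a polynomial of degree $O(\log t)$. On each cube, $\log\tilde u_\theta^\delta$ is therefore within $t^{-3}$ of a bounded polynomial in $\theta$ of degree $O(\log t)$. This polynomial has $O(\log^dt)$ bounded coefficients in the tensor Chebyshev basis of the cube. Rounding them to multiples of $t^{-4}$ and summing proves (c).

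Finally, let $\mathsf G$ be the centres of the dyadic cubes of side about $t^{-C}$, with $C$ large. The nearest grid point $\vartheta$ to $\theta$ can be taken in the same cube of $\mathcal Q_\delta$, and
$$|u_\theta-u_\vartheta|\le2t^{-2}+CL|\theta-\vartheta|^{\min\{\alpha,1\}}\le3t^{-2}.$$
Now (2.1) gives (d). □

## Appendix B: Proof of Lemma 2

A union bound over all sets $J$ is too costly. We approximate each set by a predictable sequence that has a short description. This uses the conversion of mistake bounds into finite classes of experts (Ben-David et al., 2009) and multiplicative weights on a capped simplex (Warmuth and Kuzmin, 2008).

Fix $k\in\{1,\dots,m\}$ and $\zeta=2^{-i}$ with $1\le i\le\lceil\log_2m\rceil$. Let $\mathcal C_k$ be the convex set of probability vectors with all entries at most $1/k$. Its elements satisfy $\|p\|^2\le1/k$.

*Predictable sequences.* For a word $\sigma\in\{-1,0,1\}^n$, let $p_1$ be uniform. Given $p_s$, let $p_s'$ be the probability vector proportional to $(p_{s,j}e^{\zeta\sigma_sv_{s,j}})_j$. Let $p_{s+1}$ minimise $\mathrm{KL}(\cdot\|p'_s)$ over $\mathcal C_k$.

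For fixed $\sigma$, the vector $p_s$ is $\mathcal F_{s-1}$-measurable. By (5.3),
$$P\big(|\langle p_s,v_s\rangle|>\zeta\,\big|\,\mathcal F_{s-1}\big)\le1/(k\zeta^2).$$
The number $N_\sigma$ of times at which this event occurs therefore satisfies $Ee^{N_\sigma}\le\exp\{2n/(k\zeta^2)\}$.

Call $\sigma$ *short* if it has at most $2\zeta^{-2}\log m$ nonzero letters. The number of short words is at most $(2n+1)^{2\zeta^{-2}\log m}\le e^{C\Lambda^2/\zeta^2}$. There are at most $m^2$ pairs $(k,\zeta)$. By Markov's inequality and a union bound, with probability at least $1-1/(2mt)$,
$$N_\sigma\le\zeta^{-2}(2n/k+C\Lambda^2)\qquad\text{for all }k,\ \zeta\text{ and short }\sigma. \tag{B1}$$

*Approximation of a set.* Fix an outcome satisfying (B1) and a set $J$ of size $k$. Let $p^*\in\mathcal C_k$ be uniform on $J$. Build $\sigma$ recursively: $\sigma_s$ is the sign of $\langle p^*-p_s,v_s\rangle$ if its absolute value exceeds $\zeta$, and $\sigma_s=0$ otherwise.

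If $\sigma_s=0$, then $p_{s+1}=p_s$. Otherwise, the Pythagorean inequality for relative entropy and Hoeffding's lemma give
$$\begin{aligned}\mathrm{KL}(p^*\|p_s)-\mathrm{KL}(p^*\|p_{s+1})&\ge\zeta\sigma_s\langle p^*,v_s\rangle-\log\sum_jp_{s,j}e^{\zeta\sigma_sv_{s,j}}\\&\ge\zeta\sigma_s\langle p^*-p_s,v_s\rangle-\zeta^2/2\ \ge\ \zeta^2/2.\end{aligned}$$
Since $\mathrm{KL}(p^*\|p_1)\le\log m$, the word $\sigma$ is short.

If $|\langle p^*,v_s\rangle|>2\zeta$, then either $\sigma_s\ne0$ or $s$ is counted by $N_\sigma$. Hence
$$\#\{s:|\langle p^*,v_s\rangle|>2\zeta\}\le C\zeta^{-2}(n/k+\Lambda^2).$$
Sum over the $O(\Lambda)$ ranges $2\zeta<|\langle p^*,v_s\rangle|\le4\zeta$. The remaining terms have $|\langle p^*,v_s\rangle|\le2/m$. We obtain
$$\frac{V(J)}{k^2}=\sum_s\langle p^*,v_s\rangle^2\le C\Lambda(n/k+\Lambda^2)+4n/m^2,$$
which proves the lemma. □
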